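# High-Dimensional Ising Model Selection: A Sharp Threshold for Graph Families Closed Under Subgraphs and Unions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask on which graph families the structure of a $p$-node Ising model can be recovered from $O(\log p)$ i.i.d. samples. For every family closed under relabeling, subgraphs and disjoint unions, we show that the answer is governed by one number $\beta^*$. It is the coupling strength beyond which the zero-field ferromagnets on the family have pair correlations arbitrarily close to one. Let the edge potentials have magnitudes in a fixed interval $[J_{\min},J_{\max}]$ with $J_{\min}>0$. If $J_{\max}<\beta^*$, a local test recovers the graph in polynomial time from $O(\log p)$ samples. This holds for unbounded degrees, arbitrary signs, and all external fields that keep the single-node marginals bounded away from zero and one. If $J_{\max}>\beta^*$, every estimator using $O(\log p)$ samples has worst-case error tending to one. The proof combines an influence inequality with an extension of the Ding–Song–Sun correlation inequality to potentials of arbitrary sign.

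**Keywords:** Ising model selection, unbounded degree, local separation, sharp thresholds, correlation inequalities.

## 1 Introduction

A basic question in graphical model selection is which graphs can be learned from a number of samples logarithmic in the dimension. For Ising models, three main answers are known. Trees are learnable at every temperature, whatever their degrees [3]. Bounded-degree graphs are learnable at every temperature, whatever their cycles [4–7]. Some graphs with both cycles and growing degrees, such as sparse random graphs, are learnable at high temperature.

The third answer is due to Anandkumar, Tan and Willsky [1]; see also [2, 8]. Their guarantee assumes correlation decay, generic potentials, and a *local-separation* property, under which a few nodes block all short paths between any two non-neighbors. On the negative side, lower bounds are known for particular families, often through the construction of strongly correlated pairs of spins [10, 11]. These results do not tell us whether a given new family is tractable, or whether local separation is more than a convenient hypothesis.

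We show that, apart from one critical coupling strength, strongly correlated pairs are the only obstruction for families closed under subgraphs and disjoint unions. We also show that a relaxed form of local separation is necessary.

### 1.1 Summary of Results

We assign to each such family a *freezing threshold* $\beta^*\in[0,\infty]$, defined through its homogeneous zero-field ferromagnets. Suppose that edge potentials and single-node probabilities are bounded away from zero in magnitude. For $J_{\max}<\beta^*$, a test based on conditional odds ratios recovers the graph from $O(\log p)$ samples in polynomial time (Theorem 1). It needs no degree bound, correlation decay or genericity. For attractive models, a greedy version takes time $O(p^3\log p)$. For $J_{\max}>\beta^*$, no estimator succeeds with $O(\log p)$ samples (Theorem 4 and Corollary 1).

The threshold can often be computed. Outerplanar graphs are learnable from $O(\log p)$ samples if and only if $J_{\max}<\frac12\log 2$. For graphs of logarithmic girth, we find the exact point at which the sample complexity jumps from $O(\log p)$ to $\exp(p^{\Omega(1)})$.

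The positive result rests on two structural theorems. Signs and fields never make the effective coupling of two spins exceed its value in the zero-field ferromagnet (Theorem 2). And if that ferromagnet stays unfrozen when its couplings are slightly increased, every pair of nodes has a bounded approximate separator (Theorem 3).

## 2 Preliminaries

### 2.1 Graphical Models

An Ising model on a simple graph $G=(V,E)$ with $|V|=p$ is the distribution

$$P(x)\propto\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_{i\in V} h_ix_i\Big),\qquad x\in\{-1,1\}^V .$$

We set $J_{ij}=0$ for non-edges and write $\mathbb E_{J,h}$ for expectation. The model is *attractive*, or a ferromagnet, if $J\ge0$.

For $u\neq v$ and an assignment $x_S$ to a set $S\subseteq V\setminus\{u,v\}$, let $P_{st}=P(X_u=s,X_v=t,X_S=x_S)$. The *effective coupling* is

$$\Lambda(u,v\mid x_S)=\frac14\log\frac{P_{++}P_{--}}{P_{+-}P_{-+}} .\tag{1}$$

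We omit $x_S$ when $S$ is empty. This quantity does not depend on $h_u$ or $h_v$, and $J_{uv}$ enters it additively.

For the zero-field ferromagnet on $G$ with edge weights $K$, we denote the effective coupling by $\Lambda_G^K(u,v)$. It satisfies $\tanh\Lambda^K_G(u,v)=\mathbb E_{K,0}[X_uX_v]$. We write $\Lambda_G^\beta$ when all weights equal $\beta$. Logarithms are natural.

### 2.2 Tractable Graph Families

Throughout, a *family* is a nonempty class of finite graphs closed under relabeling, subgraphs and disjoint unions.

**Definition 1 (Freezing Threshold).** A family $\mathcal G$ is *frozen* at $\beta>0$ if
$$\sup_{G\in\mathcal G}\ \max_{u\ne v}\Lambda_G^\beta(u,v)=\infty .$$
Its *freezing threshold* $\beta^*$ is the infimum of these $\beta$, or $\infty$ if there are none.

By Griffiths' inequalities, the family is frozen at every $\beta>\beta^*$.

**Definition 2 (Soft Local Separation).** A family has *soft local separation* at $\beta$ if for every $\xi>0$ there is an $\eta$ with the following property. For each $G\in\mathcal G$ and $u\ne v$, some set $F$ of at most $\eta$ edges satisfies $\Lambda^\beta_{G\setminus F}(u,v)\le\xi$.

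The separators of [1] remove all short paths. A soft separator removes almost all of the correlation, whichever paths carry it. The following examples are verified in Appendix E.

**(Example 1) Bounded Cuts.** If any two nodes can be disconnected by deleting a bounded number of edges, then $\beta^*=\infty$. This includes forests and bounded-degree graphs.

**(Example 2) Bounded Path Growth.** Fix $A,\mu\ge1$. If any two nodes are joined by at most $A\mu^\ell$ paths of each length $\ell$, then $\tanh\beta^*\ge1/\mu$. Degrees are unrestricted. For $c>1$ and any $\mu>c$, the Erdős–Rényi graph $G(p,c/p)$ satisfies this condition with $A=2$, with probability tending to one.

**(Example 3) Logarithmic Girth.** Fix $a>0$ and require each component with $m$ nodes to have girth at least $a\log m$. Then $\tanh\beta^*=e^{-2/a}$.

**(Example 4) Outerplanar and Planar Graphs.** Outerplanar graphs have $\beta^*=\frac12\log2$. Planar graphs, and graphs of treewidth at most two, have $\beta^*=0$.

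## 3 Method and Guarantees

### 3.1 Assumptions

Our guarantee concerns a single model, so it also applies to graphs drawn from random ensembles. The constants $J_{\min},\varepsilon,L,\lambda>0$ are known and independent of $p$.

**(A1) Edge Potentials.** Every edge satisfies $|J_e|\ge J_{\min}$.

**(A2) No Freezing.** The ferromagnet with weights $K_e=|J_e|+\varepsilon$, $e\in E$, satisfies $\Lambda_G^K(u,v)\le L$ for all $u\ne v$.

**(A3) Non-degenerate Spins.** $P(X_i=s)\ge\lambda$ for all $i\in V$ and $s=\pm1$.

Assumption (A3) is automatic in zero field. Assumption (A2) holds uniformly on a family whenever $|J_e|\le J_{\max}<\beta^*$: take $\varepsilon$ with $J_{\max}+\varepsilon<\beta^*$ and apply Griffiths' inequalities.

### 3.2 Conditional Odds Ratio Test

Let $\widehat\Lambda$ be (1) computed from the empirical distribution of $n$ samples, and set it to zero if a count vanishes. For each pair compute

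$$\widehat J_{uv}=\min_{|S|\le\eta}\ \max_{|T|\le\eta}\ \widehat\Lambda\big(u,v\mid x_{S\cup T}=(1,\dots,1)\big),\tag{2}$$

where $S,T\subseteq V\setminus\{u,v\}$. Declare $uv$ an edge if $|\widehat J_{uv}|>J_{\min}/2$.

For attractive models there is a *greedy version*. Start with the empty assignment. In each of $R$ rounds, extend it by the node and value that minimize $\widehat\Lambda(u,v\mid\cdot)$, stopping early if no nodes remain. Let $\widehat J_{uv}$ be the smallest value along this sequence, and threshold as before.

**Theorem 1 (Structural Consistency).** *There are constants $\eta,R,C$, depending only on $J_{\min},\varepsilon,L,\lambda$, such that the following holds under (A1)–(A3), for $0<\zeta<1$ and $n\ge C\log(p/\zeta)$.*

*(a) The test (2) outputs $G$ with probability at least $1-\zeta$, in time $O(np^{2\eta+2})$.*

*(b) If the model is attractive, the greedy version outputs $G$ with probability at least $1-\zeta$, in time $O(np^3)$.*

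**Sample complexity.** The dependence on $p$ is logarithmic even if some degrees are of order $p$. The constants are large. In (a), our bound on $C$ is doubly exponential in $e^{4L}/(\varepsilon\tanh J_{\min})$. In (b), $R$ comes from a compactness argument.

**Comparison with earlier approaches.** The sample bounds for interaction screening and logistic regression [6, 7] grow exponentially with $\max_i\sum_j|J_{ij}|$. They have far better constants at bounded degree, but are not logarithmic even for a star. Gaitonde and Mossel [9] go beyond this quantity for models such as high-temperature spin glasses, using polynomially many samples.

The min–max form of (2) comes from [4] and from Wu, Srikant and Ni [8]. The latter assume approximate separators and verify this assumption for particular families. Here the separators are derived. Greedy conditioning for ferromagnets appears, with a different objective, in [22].

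**Proof outline.** The first ingredient reduces all signs and fields to the zero-field ferromagnet. Absolute values of vectors and matrices are taken entrywise.

**Theorem 2 (Comparison Inequality).** *For all real potentials $J$, real fields $g,g'$ and nodes $o$,*

$$\big|\mathbb E_{J,g}X_o-\mathbb E_{J,g'}X_o\big|\le2\,\mathbb E_{|J|,\,|g-g'|/2}\,X_o .\tag{3}$$

*Consequently, every Ising model satisfies $|\Lambda(u,v)|\le\Lambda_G^{|J|}(u,v)$.*

For $J\ge0$ and $g\ge g'$, inequality (3) is due to Ding, Song and Sun [12]. We keep their double induction, and supply an inductive step that does not use the signs.

The second ingredient produces the separators.

**Theorem 3 (Existence of Separators).** *Assume (A1) and (A2), and let $\xi>0$. For all $u\ne v$ there is a set $F$ of at most $12/\rho^2$ edges with $\Lambda_{G\setminus F}^{|J|}(u,v)\le\xi$. Here*

$$\rho=\frac{\tanh J_{\min}}2\exp\Big(-\frac{2e^{4L}}{c_0\,\varepsilon\tanh\xi}\Big)$$

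*and $c_0>0$ is an absolute constant.*

The correlation of $u$ and $v$ is a connection probability in the random-cluster model. If no single edge were influential, this probability would rise to nearly one under a small increase in the couplings, contradicting (A2). We can therefore delete influential edges until little correlation remains. The principle that a coarse threshold forces influential coordinates goes back to [15–17], and we use the form proved by Graham and Grimmett [13, 14].

Together, the two theorems give a bounded set of nodes such that conditioning on any superset of it makes (1) close to $J_{uv}$. Complete proofs are in Appendices A–C.

## 4 Necessary Conditions for Model Selection

Let $P_e(n,p)$ be the smallest worst-case error probability of any estimator using $n$ samples. The worst case is over zero-field models on the $p$-node graphs of $\mathcal G$, with all edge potentials equal to a known $\beta>0$.

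**Theorem 4 (Converse).** *Suppose that a graph $G\in\mathcal G$ with $m$ nodes has a pair $u\ne v$ with $\kappa:=1-\tanh\Lambda_G^\beta(u,v)<e^{-2\beta}$. Put $D=2\beta e^{2\beta}\kappa^{1/3}$. Then*

$$P_e(n,p)\ge\tfrac12\big(1-\sqrt{nD/2}\,\big)\qquad(p\ge m),\tag{4}$$

$$P_e(n,p)\ge1-\frac{nD+\log2}{\log\lfloor p/m\rfloor}\qquad(p\ge2m).\tag{5}$$

**Corollary 1 (Sharp Threshold).** *Fix a family $\mathcal G$, constants $0<J_{\min}\le J_{\max}$ and $0<\lambda\le1/2$. Consider all Ising models on $\mathcal G$ that satisfy $J_{\min}\le|J_e|\le J_{\max}$ and (A3).*

*(i) If $J_{\max}<\beta^*$, the graph can be recovered in polynomial time from $O(\log p)$ samples, with error tending to zero.*

*(ii) If $\mathcal G$ is frozen at $J_{\max}$, in particular if $J_{\max}>\beta^*$, every estimator using $O(\log p)$ samples has worst-case error tending to one.*

*(iii) Soft local separation holds for $0<\beta<\beta^*$ and fails for $\beta>\beta^*$.*

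Thus, if any algorithm learns the homogeneous ferromagnets on a family at strength $\beta$ from $O(\log p)$ samples, the family has soft local separation at every smaller strength. The local test then learns it at those strengths, with arbitrary signs.

The failure above the threshold can be severe. By (4), error at most $1/4$ requires $p^{\Omega(1)}$ samples for outerplanar graphs, and $\exp(p^{\Omega(1)})$ samples in Example 3.

**Analysis tools.** The use of strongly correlated pairs with Fano's inequality follows [10, 11]. For a general family we cannot add an edge between such a pair, since the resulting graph may leave the family. We instead delete an edge, or exchange the labels of two leaves. The proofs are in Appendix D.

## 5 Conclusion

For graph families closed under subgraphs and disjoint unions, one threshold governs freezing, soft local separation, and the learnability of non-degenerate Ising models from $O(\log p)$ samples, with or without a polynomial time bound. We leave open the case $J_{\max}=\beta^*$ when the family is not frozen there. It would also be valuable to obtain polynomial dependence on the constants, and a fixed exponent in the running time for mixed signs.

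## Appendix A: Proof of Theorem 2

We use Griffiths' inequalities throughout: with nonnegative potentials and fields, means and correlations are nonnegative and nondecreasing in every parameter.

Put $d=|g-g'|/2$. We prove (3) by induction on $|V|$ and, for fixed $V$, on the number of nonzero entries of $d$. The case $d=0$ is trivial. Otherwise choose $v$ with $d_v=t>0$. Exchanging $g$ and $g'$ if necessary, assume $g_v-g'_v=2t$.

Let $P,Q,M$ be the models $(J,g)$, $(J,g')$, $(|J|,d)$. Obtain $P^s,Q^s$ from $P,Q$ by resetting the field at $v$ to $s$. Obtain $M^0$ from $M$ by resetting it to $0$. Let $P_+$ and $M_+$ denote conditioning on $X_v=1$, and let $Q_-$ denote conditioning on $X_v=-1$. For all $s$ and $o$,

$$|\mathbb E_{P^s}X_o-\mathbb E_{Q^s}X_o|\le2\mathbb E_{M^0}X_o,\qquad|\mathbb E_{P_+}X_o-\mathbb E_{Q_-}X_o|\le2\mathbb E_{M_+}X_o.\tag{6}$$

The first bound is the inner induction hypothesis. The second is trivial for $o=v$. For $o\neq v$, note that $P_+$ and $Q_-$ are models on $V\setminus\{v\}$ with fields $g_i+J_{iv}$ and $g'_i-J_{iv}$. Their half-difference is at most $d_i+|J_{iv}|$ in absolute value, so the outer hypothesis and Griffiths' inequalities apply.

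*A common mixture weight.* Choose $s\in[g'_v,g_v]$ such that

$$\frac{P(X_v=-1)}{P^s(X_v=-1)}=\frac{Q(X_v=1)}{Q^s(X_v=1)}=:\alpha\in(0,1].$$

Such an $s$ exists by continuity. Both ratios are at most one on the interval, the first equals one at $g_v$, and the second equals one at $g'_v$. Changing the field at $v$ preserves the conditional laws given $X_v$, so

$$P=\alpha P^s+(1-\alpha)P_+,\qquad Q=\alpha Q^s+(1-\alpha)Q_-.\tag{7}$$

*A lower bound on the weight.* Put

$$U=\frac{P^s(X_v=1)}{P^s(X_v=-1)},\qquad W=\frac{Q^s(X_v=-1)}{Q^s(X_v=1)},\qquad B=\sqrt{UW}.$$

As functions of $s$, $U\propto e^{2s}$ and $W\propto e^{-2s}$. Hence $B$ does not depend on $s$, and the product of the corresponding odds under $P$ and $Q$ is $e^{4t}B^2$. By (7) and the Cauchy–Schwarz inequality,

$$e^{4t}B^2=\frac{(U+1-\alpha)(W+1-\alpha)}{\alpha^2}\ge\frac{(B+1-\alpha)^2}{\alpha^2}.$$

Therefore $\alpha\ge(1+B)/(1+e^{2t}B)$.

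Let $B_0=M^0(X_v=1)/M^0(X_v=-1)$. Apply the first bound in (6) with $o=v$, at the value of $s$ for which $U=W$. It gives $\frac{B-1}{B+1}\le\frac{B_0-1}{B_0+1}$, so $B\le B_0$. Since $(1+B)/(1+e^{2t}B)$ decreases in $B$,

$$\alpha\ge\alpha_0:=\frac{1+B_0}{1+e^{2t}B_0}=\frac{M(X_v=-1)}{M^0(X_v=-1)}.$$

*Completing the induction.* The last equality shows that $M=\alpha_0M^0+(1-\alpha_0)M_+$. Also $\mathbb E_{M_+}X_o\ge\mathbb E_{M^0}X_o$ by Griffiths' inequalities. Thus (6) and (7) give

$$|\mathbb E_PX_o-\mathbb E_QX_o|\le2\alpha\,\mathbb E_{M^0}X_o+2(1-\alpha)\mathbb E_{M_+}X_o\le2\mathbb E_MX_o .$$

This proves (3).

For the consequence, write $\mathbb E[X_u\mid X_v=\pm1]=\tanh(b\pm\Lambda(u,v))$. Changing $h_u$ shifts $b$ without changing $\Lambda(u,v)$, so we may assume $b=0$. Apply (3) on $V\setminus\{v\}$ to the fields $h_i\pm J_{iv}$. This yields

$$\tanh|\Lambda(u,v)|\le\mathbb E_{|J|,0}[X_u\mid X_v=1]=\tanh\Lambda_G^{|J|}(u,v).\qquad\blacksquare$$

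## Appendix B: Proof of Theorem 3

For positive weights $K$, the random-cluster measure on subsets $\omega\subseteq E$ is

$$\phi(\omega)\propto2^{k(\omega)}\prod_{e\in\omega}(e^{2K_e}-1),$$

where $k(\omega)$ counts the components of $(V,\omega)$. We use the following standard facts [18].

- The measure $\phi$ satisfies the FKG lattice condition, and $\phi(u\leftrightarrow v)=\mathbb E_{K,0}[X_uX_v]$.
- For each edge, $\tanh K_e\le\phi(e\in\omega)\le1-e^{-2K_e}$.
- Conditioning on $e\notin\omega$ gives the measure of $G\setminus e$. Conditioning on the clusters of specified nodes leaves, on the other nodes, the measure of their induced subgraph.

For an increasing event $\mathcal A$, put $I(e)=\phi(\mathcal A\mid e\in\omega)-\phi(\mathcal A\mid e\notin\omega)$. The influence theorem of Graham and Grimmett ([13]; [14, Section 5]) states that there is an absolute $c_0>0$ such that, for every strictly positive measure satisfying the FKG lattice condition and every nontrivial increasing $\mathcal A$,

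$$\sum_eI(e)\ge c_0\,\phi(\mathcal A)(1-\phi(\mathcal A))\log\frac1{2\max_eI(e)}.\tag{8}$$

Start with $F=\emptyset$. For $t\in[0,\varepsilon]$, let $f_F(t)$ be the probability of $\mathcal A=\{u\leftrightarrow v\}$ on $G\setminus F$ with weights $K_e=|J_e|+t$. It is nondecreasing in $t$ and nonincreasing in $F$. Stop as soon as $f_F(0)\le\tanh\xi$.

Suppose that we have not stopped. By (A2), for all $t\in[0,\varepsilon]$,
$$\tanh\xi\le f_F(t)\le\tanh L\le1-e^{-2L}.$$
Every weight is at most $L$, because an edge's weight is at most the effective coupling of its endpoints. Differentiating and using the bounds on $\phi(e\in\omega)$,

$$f_F'(t)=\sum_e\frac{2\,\phi(e\in\omega)\,\phi(e\notin\omega)}{1-e^{-2K_e}}\,I(e)\ \ge\ e^{-2L}\sum_eI(e).$$

By (8), it follows that

$$f_F'(t)\ge c_0e^{-4L}\tanh\xi\,\log\frac1{2\max_eI(e)}.\tag{9}$$

Divide $[0,\varepsilon]$ into $N=\lceil2/\rho\rceil\le3/\rho$ equal intervals. On one of them, $f_F$ increases by at most $1/N$. By the mean value theorem, the second half of that interval contains a point $t$ with $f_F'(t)\le2/\varepsilon$. At this point, (9) provides an edge $e$ with $I(e)\ge\rho/\tanh J_{\min}$. Hence

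$$f_{F\cup\{e\}}(t)=f_F(t)-\phi(e\in\omega)I(e)\le f_F(t)-\rho .$$

For every $s$ in the first half of the interval,

$$f_{F\cup\{e\}}(s)\le f_F(t)-\rho\le f_F(s)+1/N-\rho\le f_F(s)-\rho/2 .$$

Adding $e$ to $F$ therefore lowers $\int_0^\varepsilon f_F$ by at least $\rho\varepsilon/(4N)$. This integral lies in $[0,\varepsilon]$, so the process stops after at most $4N/\rho\le12/\rho^2$ deletions. $\blacksquare$

## Appendix C: Proof of Theorem 1

Set $\xi=J_{\min}/8$ and $\eta=\lceil12/\rho^2\rceil$. Conditioning an Ising model deletes nodes and changes fields. Theorem 2, Griffiths' inequalities and (A2) therefore give

$$|\Lambda(i,j\mid x_T)|\le L\quad\text{for all }i,j,x_T\text{ and all fields }h.\tag{10}$$

**Lemma 1.** *For all $u\neq v$ there is a set $S^*\subseteq V\setminus\{u,v\}$ of size at most $\eta$ such that $|\Lambda(u,v\mid x_T)-J_{uv}|\le\xi$ for every $S^*\subseteq T\subseteq V\setminus\{u,v\}$ and every $x_T$.*

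*Proof.* Take $F$ from Theorem 3. For each edge of $F$ other than $uv$, put into $S^*$ an endpoint outside $\{u,v\}$. Condition on $x_T$ and remove the edge $uv$, if present. The resulting model has effective coupling $\Lambda(u,v\mid x_T)-J_{uv}$, and its graph is a subgraph of $G\setminus F$. Apply Theorem 2 and Griffiths' inequalities. $\square$

**Lemma 2.** *Let a strictly positive law on binary spins have all conditional effective couplings at most $L$ in absolute value. Suppose that each of $k$ given spins takes each value with probability at least $\lambda$. Then every assignment to these spins has probability at least $\pi_k=\lambda^ke^{-2Lk^2}$.*

*Proof.* Flipping one conditioning spin changes the conditional log odds of $X_i$ by at most $4L$. It thus changes $\log P(x_i\mid x_T)$ by at most $4L$. Some $x_T$ has $P(x_i\mid x_T)\ge\lambda$, so every $x_T$ has $P(x_i\mid x_T)\ge\lambda e^{-4L|T|}$. The chain rule finishes the proof. $\square$

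*Estimation.* Fix $k$ and $0<\tau\le1$. There are at most $(2p+1)^k$ assignments to at most $k$ spins. By Lemma 2 and Chernoff's bound, all their empirical probabilities have relative error at most $\tau/2$, except with probability
$$2(2p+1)^k\exp(-n\pi_k\tau^2/12).$$
For $n\ge C\log(p/\zeta)$, with $C$ depending only on $k,\tau,L,\lambda$, we thus have with probability at least $1-\zeta$

$$|\widehat\Lambda(u,v\mid x_T)-\Lambda(u,v\mid x_T)|\le\tau\quad\text{whenever }|T|\le k-2.\tag{11}$$

**Proof of (a).** Take $k=2\eta+2$ and $\tau=\min(\xi,1)$, and assume (11). Choosing $S=S^*$ in (2) shows that $\widehat J_{uv}\le J_{uv}+2\xi$. For any $S$, choosing $T=S^*$ shows that the inner maximum is at least $J_{uv}-2\xi$. So $|\widehat J_{uv}-J_{uv}|\le J_{\min}/4$, and thresholding is correct. Enumerating $u,v,S,T$ gives the running time.

**Proof of (b).** A law is MTP$_2$ if $\nu(x\vee y)\nu(x\wedge y)\ge\nu(x)\nu(y)$. Attractive Ising models are MTP$_2$, as are their marginals and conditionals. The *independence graph* of a law joins two spins if they are dependent given all the others. We use the theorem of Fallat et al. [19] that a strictly positive MTP$_2$ law is faithful to this graph: conditional independence is equivalent to graph separation.

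**Lemma 3.** *There is a $\gamma=\gamma(\eta,L,\xi)>0$ with the following property. Let $\nu$ be a strictly positive MTP$_2$ law on spins $\{u,v\}\cup W$, with $|W|\le\eta$. Suppose that $X_u,X_v$ are unbiased, that all conditional effective couplings are at most $L$ in absolute value, and that*
$$\Lambda(u,v\mid x_W)\le\Lambda(u,v)-\xi\quad\text{for all }x_W.$$
*Then $\Lambda(u,v\mid x_w)\le\Lambda(u,v)-\gamma$ for some $w\in W$ and some $x_w$.*

*Proof.* Otherwise there are counterexamples $\nu_j$ for $\gamma=1/j$. Pass to a subsequence on which $W$ is fixed and $\nu_j\to\nu$. Let $W_0$ consist of the spins of $W$ that are nonconstant under $\nu$. By Lemma 2, the marginal of $\nu$ on $\{u,v\}\cup W_0$ is strictly positive. It is also MTP$_2$.

Fix the spins of $W\setminus W_0$ at their limiting values and pass to the limit. For this marginal we obtain

$$\Lambda(u,v\mid x_{W_0})\le\Lambda(u,v)-\xi,\qquad\Lambda(u,v\mid x_w)\ge\Lambda(u,v)\quad(w\in W_0,\ x_w=\pm1).\tag{12}$$

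Its independence graph must contain a $u$–$v$ path other than the edge $uv$. If not, the Hammersley–Clifford theorem factors the law as
$$f_1(x_u,x_v)\,f_2(x_u,x_{W_1})\,f_3(x_v,x_{W_2})$$
for a partition $W_0=W_1\cup W_2$. Then conditioning on $x_{W_0}$ leaves $\Lambda(u,v)$ unchanged, contradicting (12).

Let $w$ be an interior node of such a path. By faithfulness, $\nu(X_w=1\mid x_u,x_v)$ depends on both arguments. Call its values $a,b,c,d$ at $(-,-),(+,-),(-,+),(+,+)$. They lie in $(0,1)$, and MTP$_2$ gives $b,c\in[a,d]$.

By Bayes' rule, the second part of (12) says that $ad\ge bc$ and $(1-a)(1-d)\ge(1-b)(1-c)$. With $z=a+d-b-c$, these inequalities read

$$az\ge(b-a)(c-a)\ge0,\qquad-(1-d)z\ge(d-b)(d-c)\ge0 .$$

Hence $z=0$, and either $(b,d)=(a,c)$ or $(c,d)=(a,b)$. In both cases the conditional probability depends on at most one argument, a contradiction. $\square$

Take $R=\lceil2L/\gamma\rceil+1$, $k=R+2$ and $\tau=\min(\gamma/4,\xi,1)$, and assume (11). Suppose that the current assignment has $\Lambda(u,v\mid x_S)>J_{uv}+2\xi$.

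Condition on $x_S$, and adjust $h_u,h_v$ to cancel the linear terms in the logarithm of the law of $(X_u,X_v)$. This makes both spins unbiased and changes none of their conditional effective couplings. By (10) and Lemma 1, Lemma 3 applies with $W=S^*\setminus S$. Some one-node extension therefore lowers $\Lambda$ by at least $\gamma$, and the chosen extension lowers it by at least $\gamma-2\tau\ge\gamma/2$.

In an attractive model, $J_{uv}\le\Lambda(u,v\mid x_S)\le L$ for every assignment. The lower bound holds because the model remains MTP$_2$ when $uv$ is removed. So within $R$ rounds some assignment has $\Lambda\le J_{uv}+2\xi$. It follows that $|\widehat J_{uv}-J_{uv}|\le3\xi<J_{\min}/2$. Each round costs $O(np)$ per pair. $\blacksquare$

## Appendix D: Proofs of Theorem 4 and Corollary 1

Let $q_G(i,j)=\phi(i\not\leftrightarrow j)$ at weight $\beta$, so that $q_G(u,v)=\kappa$. We construct distinct graphs $H_0,H_1\in\mathcal G$ on the nodes of $G$ whose models have Kullback–Leibler divergence at most $D$ in each direction.

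*Case 1: some edge $e=ij$ has $q_G(i,j)\le2\kappa^{1/3}$.* Take $H_0=G$ and $H_1=G\setminus e$. Since $\phi(e\notin\omega)\ge e^{-2\beta}$, we have $q_{H_1}(i,j)\le e^{2\beta}q_G(i,j)$. The two divergences sum to

$$\beta\big(\mathbb E_{H_0}X_iX_j-\mathbb E_{H_1}X_iX_j\big)\le\beta\,q_{H_1}(i,j)\le D .$$

*Case 2: there is no such edge.* Then $u$ and $v$ are not adjacent. Each has degree at least two, since a node of degree at most one is isolated in $\omega$ with probability at least $e^{-2\beta}>\kappa$. Choose distinct neighbors $w$ of $u$ and $w'$ of $v$. Let $G'$ be $G$ with the nodes $w,w'$ deleted.

By the FKG inequality, $\phi(w\not\leftrightarrow u,\ w'\not\leftrightarrow v)\ge4\kappa^{2/3}$. If in addition $u\leftrightarrow v$, the clusters of $w$ and $w'$ avoid both $u$ and $v$. So they avoid both with probability at least $4\kappa^{2/3}-\kappa\ge\kappa^{2/3}$.

Given any such clusters, the remaining graph is a subgraph of $G'$. The conditional probability that $u\not\leftrightarrow v$ is then at least $q_{G'}(u,v)$. Hence $\kappa\ge\kappa^{2/3}q_{G'}(u,v)$, that is, $q_{G'}(u,v)\le\kappa^{1/3}$.

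Now attach $w,w'$ as leaves in two ways:

$$H_0=G'+\{uw,vw'\},\qquad H_1=G'+\{uw',vw\}.$$

The graph $H_0$ is a subgraph of $G$, and $H_1$ is isomorphic to it. Both models have the model of $G'$ as a marginal. The conditional laws of the leaves differ only when $X_u\ne X_v$, which has probability $q_{G'}(u,v)/2$. On that event each leaf contributes divergence $2\beta\tanh\beta$. The divergence in either direction is therefore at most $2\beta\kappa^{1/3}\le D$.

To obtain (4), pad $H_0,H_1$ with isolated nodes and apply Pinsker's inequality.

For (5), take $N=\lfloor p/m\rfloor$ disjoint copies of $H_0$, again padded. Replace one uniformly chosen copy by $H_1$. Each resulting model has divergence at most $D$ from the unmodified one. The mutual information between the chosen index and $n$ samples is thus at most $nD$, and Fano's inequality gives (5). $\blacksquare$

*Proof of Corollary 1.* Part (i) is Theorem 1 with $\zeta=1/p$.

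For (ii), let $\beta=J_{\max}$ and $n\le A\log p$. For each fixed $G$ as in Theorem 4, (5) gives $\liminf_pP_e\ge1-AD$. Freezing allows $D$ to be arbitrarily small.

For (iii), Theorem 3 gives soft local separation below $\beta^*$. Conversely, adding an edge of weight $\beta$ multiplies the weight of each configuration by $e^{\pm\beta}$. By (1), it changes an effective coupling by at most $\beta$, so

$$\Lambda_G^\beta(u,v)\le\Lambda^\beta_{G\setminus F}(u,v)+\beta|F| .\tag{13}$$

Soft local separation at $\beta$ therefore excludes freezing at $\beta$. $\blacksquare$

## Appendix E: Verification of the Examples

Write $\theta=\tanh\beta$. For zero-field two-terminal graphs, effective couplings add under parallel composition, and their hyperbolic tangents multiply under series composition.

**Example 1.** Apply (13) to a disconnecting set.

**Example 2.** Suppose $\mu\theta<1$, and choose $\ell_0$ with $A\sum_{\ell>\ell_0}(\mu\theta)^\ell\le1/2$. Delete one edge from each of the boundedly many $u$–$v$ paths of length at most $\ell_0$. Fisher's inequality [20] bounds the correlation by the sum of $\theta^{\text{length}}$ over the remaining paths, which is at most $1/2$. Now (13) excludes freezing.

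For $G(p,c/p)$, take $r=\lfloor b\log p\rfloor$ with $b>0$ small. With probability tending to one, any two nodes are joined by at most two paths of length at most $r$, and every ball of radius $\ell\le r$ has at most $C'c^\ell\log p$ nodes [1, 21]. Splitting a path into pieces of length at most $r$, we find at most $(2C'\log p)^{\lceil\ell/r\rceil}c^\ell$ paths of length $\ell$ from any node. For large $p$, this is at most $\mu^\ell$ for all $\ell>r$.

**Example 3.** Consider a component with $m$ nodes and finite girth $g$, and put $r=\lceil g/2\rceil-1$. Two nodes are joined by at most one path of length at most $r$. So a $u$–$v$ path of length $\ell$ is determined by every $r$th node, and there are at most $m^{\ell/r}\le e^{g\ell/(ar)}$ such paths.

For any $\mu>e^{2/a}$, this is at most $\mu^\ell$ once $g$ exceeds a constant. Components of smaller girth have bounded size, and trees have one path per pair. Example 2 gives $\tanh\beta^*\ge e^{-2/a}$.

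Conversely, join $u$ and $v$ by $M=\lfloor e^{2\ell/a}/\ell\rfloor$ internally disjoint paths of length $\ell$. For large $\ell$, this graph has girth $2\ell$ and at most $e^{2\ell/a}$ nodes, so it lies in the family. Its effective coupling is at least $M\theta^\ell$. When $\theta>e^{-2/a}$, this grows as a positive power of the number of nodes. The family is then frozen, and (4) gives the bound $\exp(p^{\Omega(1)})$.

**Example 4.** Let $T_0$ be an edge. Let $T_{d+1}$ be an edge in parallel with two copies of $T_d$ joined in series; this hierarchical graph is familiar from percolation [23]. It is outerplanar, and $T_d$ has $2^d+1$ nodes. The effective coupling $k_d$ of its terminals satisfies $k_0=\beta$ and $k_{d+1}=\Psi(k_d)$, where

$$\Psi(k)=\beta+\tfrac12\log\cosh2k=k+\beta-\tfrac12\log2+\tfrac12\log(1+e^{-4k}).$$

If $\beta\ge\frac12\log2$, then $\Psi(k)>k$ for all $k$, so $k_d\to\infty$ and the family is frozen. If the inequality is strict, $k_d$ grows linearly in $d$, and (4) gives the bound $p^{\Omega(1)}$.

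If $\beta<\frac12\log2$, then $\Psi$ has a finite fixed point $k^*\ge\beta$. By Griffiths' inequalities it suffices to treat triangulated polygons. Call an edge, together with everything on one side of it, a *piece*. A piece is a single edge, or an edge in parallel with two smaller pieces in series. By induction, its terminals have effective coupling at most $k^*$.

Adjacent nodes therefore have effective coupling at most $2k^*$. For non-adjacent $u,v$, there is a triangle $uww'$ whose side $ww'$ separates $u$ from $v$. Contract the piece on $ww'$ that contains $v$, which can only increase correlations. Two pieces in parallel remain, so again $\Lambda_G^\beta(u,v)\le2k^*$. Hence $\beta^*=\frac12\log2$.

Finally, $K_{2,M}$ is planar and has treewidth at most two. Its two hubs have effective coupling $M\operatorname{artanh}(\theta^2)$, which is unbounded for every $\beta>0$. $\blacksquare$
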